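# PHANTOM RISK: SHARP WIDTH BOUNDS FOR SPURIOUS MINIMA OF LINEAR EXPECTILE NETWORKS ON NOISELESS TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory explains the representational advantage of distributional reinforcement learning (dRL) in two-layer linear networks by replacing the expectile loss with a squared-error proxy. We determine how far this replacement can be taken when reward is a deterministic affine function of the input. On such tasks the proxy has no spurious local minima at any width, but the expectile loss can have them. Over finite sets of expectile levels with odds in $[1/\kappa,\kappa]$, spurious minima can occur exactly when $\kappa>3$, and the largest hidden width that admits one is $\Theta(\kappa^{1/3})$. The corresponding threshold for general losses is quadratic in $\kappa$. In contrast, for a continuum of levels with a log-concave density, every representation has a straight path along which the loss, with optimal readouts, never increases and tends to zero. Finally, we give a three-state, three-head example that reverses the transfer advantage of dRL at every width, provided pre-training from balanced weights converges to an optimum.

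## 1 INTRODUCTION

An agent can be uncertain about reward because the world is random, or because its own representation confuses states that pay differently. Classical RL (cRL) predicts only means and records neither kind of uncertainty. Distributional RL (Bellemare et al., 2017) records both, and lets both shape its representation. Could the uncertainty created by a poor representation be what keeps that representation in place?

The question also matters for neuroscience. Dopamine neurons weigh positive and negative errors with diverse asymmetries (Dabney et al., 2020), and one would like to know which distributions of asymmetries support reliable learning.

Anonymous (2026), henceforth *the source paper*, studies dRL in two-layer linear networks through a proxy that regresses on the true expectiles. The proxy is governed by an input–output covariance $\Sigma_{yx}$, whose rank is the dimension of the learned representation. The source paper links the proxy to the expectile loss by assuming that the hidden layer is no bottleneck, and exhibits a pair of tasks on which dRL transfers better than cRL. It is natural to hope that a width of $\operatorname{rank}\Sigma_{yx}$ would suffice, and that the transfer advantage is general. Both hopes fail, already on rank-one tasks.

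We contribute (i) matching upper and lower bounds on the width that removes spurious minima on noiseless tasks (Sec. 3); (ii) a hidden convexity for log-concave distributions of levels, with consequences for evenly spaced grids (Sec. 4); and (iii) a pair of tasks on which long pre-training delays dRL without bound, but delays neither cRL nor the proxy in this way (Sec. 5). All proofs are in the Appendix.

## 2 BACKGROUND AND THEORETICAL SETUP

### 2.1 Noiseless tasks and expectile networks

There are finitely many states, each with positive probability and a fixed input $x\in\mathbb R^{N_x}$. Inputs are centered and whitened. A task is **noiseless** if its reward is $r=\beta^\top x+\beta_0$ with $\beta\neq0$. With one-hot states, every nonconstant deterministic reward has this form. All expectiles of a state's reward then equal $r$, so $\Sigma_{yx}$ has rank one.

The network has $k$ hidden units $h=W_1x$ and $M$ heads $\hat y_i=c_i\cdot h+b_i$, where the $c_i$ are the rows of $W_2$. Head $i$ has level $\tau_i\in(0,1)$. The loss is that of Newey & Powell (1987):
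$$\mathcal L=\sum_{i=1}^M\mathbb E\,\ell_{\tau_i}(r-\hat y_i),\qquad \ell_\tau(\rho)=\tau\rho_+^2+(1-\tau)\rho_-^2 .$$
Write
$$\theta_i=2\tau_i-1,\qquad \bar\tau_i=\max(\tau_i,1-\tau_i),\qquad \kappa=\max_i\frac{\bar\tau_i}{1-\bar\tau_i}.$$
A grid of levels is *symmetric* if it is invariant under $\tau\mapsto1-\tau$. The head with $\tau=1/2$ is the *mean head*.

A **trap** is a local minimum of $\mathcal L$ on a noiseless task at which $\mathcal L>0$. One hidden unit is enough for zero loss, so traps are never caused by a lack of capacity.

The cRL network has only the mean head. The proxy, called dRL-MSE, fits the true expectiles by squared error. On a noiseless task it is the network above with every $\tau_i=1/2$.

### 2.2 Mixing the reward into the representation

Replacing $W_1$ by $W_1+a\beta^\top$, with $a\in\mathbb R^k$, replaces $h$ by $h+ar$ up to a constant. Define
$$L_\tau(a)=\min_{c,b}\mathbb E\,\ell_\tau\big(r-c\cdot(h+ar)-b\big),\qquad F(a)=\sum_iL_{\tau_i}(a).$$
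Our results describe when this mixing helps.

## 3 HOW ASYMMETRY AND WIDTH CONTROL TRAPS

### 3.1 A risk that sustains itself

Let states $A,B,C$ have probabilities $q,q,1-2q$ and rewards $1,-1,0$, with $N_x=2$. Suppose a single hidden unit encodes the indicator of $\{A,B\}$. The network then sees a fair gamble where the environment has none. For any symmetric grid, App. C.1 shows that
$$F(a)-F(0)=qa^2\sum_i(1-\theta_i^2)\Big(4\theta_i^2-\frac1{1-2q}\Big)+O(|a|^3).\tag{1}$$
When the sum is positive, the network is in a trap. Separating $A$ from $B$ helps the heads on one side of $1/2$ less than it hurts those on the other. For the levels $\{0.1,0.5,0.9\}$ and $q=1/40$, the sum is $1.8432-1.72/0.95>0$.

### 3.2 The cube-root law

**Theorem 1.** *On noiseless tasks the following hold.*

*(a) There is no trap if $\kappa\le3$, or if $k\ge M$, or if $k\ge3\lceil\kappa^{1/3}\rceil$.*

*(b) For every $\tau>3/4$, the levels $\{1-\tau,\tau\}$ have a trap of width one on a three-state task.*

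*(c) For every $k\ge1$, some task with $k+5$ states and $N_x=k+1$ has a trap of width $k$. The grid is symmetric, has $2k+1$ distinct levels including $1/2$, and satisfies $\kappa\le10^{14}k^3$. At the trap, the mean head outputs the same value in every state.*

Thus, allowing at most $M\ge2$ heads and odds up to $\kappa>3$, the largest width of a trap is
$$\Theta\big(\min\{M,\kappa^{1/3}\}\big).$$
In (c), the source paper's assumption $k\ge\min(N_x,M)$ fails by exactly one unit. For arbitrary symmetric grids it therefore cannot be relaxed at all, even on rank-one tasks. By (a), cRL and dRL-MSE have no traps.

The construction explains the exponent. Each of $k$ optimistic heads occupies its own hidden direction, and prefers it to the neighboring directions by a margin of order $k^{-2}$. For the arrangement to be stable, each head must resist movement in the other directions with curvature of order $k$. The two sides of the expectile loss supply these two scales, whose ratio is $k^3$.

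## 4 LOG-CONCAVE ASYMMETRIES REMOVE LOSS BARRIERS

Large odds alone do not force barriers. Consider a continuum of heads with density $\nu$, and put
$$F_\nu(a)=\int_0^1L_\tau(a)\,\nu(\tau)\,d\tau .$$
In the next theorem only, we allow $\ell_\tau(\rho)=\tau\rho_+^p+(1-\tau)\rho_-^p$ for any $p\ge1$. Expectiles are the case $p=2$, and quantiles are the case $p=1$.

**Theorem 2.** *Let $\nu$ be a log-concave probability density on $(0,1)$. On a noiseless task, suppose that $W_1$ has rank $k$ and $F_\nu(0)>0$. Then $F_\nu^{-1/p}$ is convex on $\mathbb R^k$. Every line through $0$ contains a ray from $0$ along which $F_\nu$ is nonincreasing and tends to zero.*

If $W_1$ has rank below $k$, then any $a\ne0$ with $a^\top W_1=0$ already gives zero loss. So at every width, no representation is separated from zero loss by a barrier. This covers uniform levels, although their odds are unbounded.

Some condition on $\nu$ is needed. For a $\mathrm{Beta}(\alpha,\alpha)$ density with $\alpha<1/2$, the three-state task with small $q$ gives a strict local minimum of $F_\nu$ for $p=2$ (App. C.1).

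Evenly spaced finite grids inherit much of this protection.

**Theorem 3.** *Let $\tau_i=i/(M+1)$, and consider a noiseless task.*

*(a) From every $W_1$ with $F(0)>0$, there is a ray along which $F$ tends to zero and never exceeds $(1+1/M)F(0)$.*

*(b) There is no trap of width $k\ge12$, whatever the value of $M$.*

The source paper's simulations use this grid with $M=9$ and $k=16$. On noiseless tasks, that width remains free of traps however many inputs and evenly spaced heads are used.

## 5 PHANTOM RISK REVERSES THE TRANSFER ADVANTAGE

Extra hidden units remove the three-state trap as a local minimum, but pre-training silences unused units. Keep the states of Sec. 3.1 and let $C$ always pay $\delta$.

- In **phase one**, $A$ and $B$ each pay $\pm1$ with equal probability.
- In **phase two**, $A$ pays $1$ and $B$ pays $-1$.

As in the source paper, a risky task is followed by a deterministic one. We train by gradient flow from balanced weights, $W_1W_1^\top=W_2^\top W_2$, and switch tasks at time $T_1$. Let $t_{1/2}(T_1)$ be the time spent in phase two until the mean head's gap $\hat y(A)-\hat y(B)$ first reaches $1$, half of its target.

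**Theorem 4.** *Take $q$ and a symmetric grid containing $1/2$ for which the sum in (1) is positive, for example $q=1/40$ and $\{0.1,0.5,0.9\}$. There is $\delta_0>0$ such that the following holds for $0<|\delta|<\delta_0$ and every width $k\ge1$. If the phase-one loss tends to its minimum as $T_1\to\infty$, then*
$$t_{1/2}(T_1)\to\infty\ \text{ for dRL},\qquad \limsup_{T_1\to\infty}t_{1/2}(T_1)<\infty\ \text{ for cRL and dRL-MSE}.$$

The source paper's example has the opposite pattern. Theorem 4 includes networks with no bottleneck. So even when the proxy has the correct optimum, it can underestimate learning time by an unbounded factor.

## 6 DISCUSSION

On noiseless tasks, $\Sigma_{yx}$ does not depend on where the levels lie. Yet their placement decides whether the loss has no traps or has traps of arbitrarily large width. A theory based on $\Sigma_{yx}$ alone cannot capture this distinction.

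**Relation to prior work.** Baldi & Hornik (1989) established the benign landscape of linear networks under squared error. Laurent & von Brecht (2018) covered differentiable convex losses without a bottleneck, and Lemma 2 uses their idea of perturbing an idle unit.

The closest results for narrow networks concern low-rank factorization. For symmetric factorizations of twice-differentiable losses with condition number $\kappa$ and a rank-one optimum, Zhang (2022) proved that width above $(\kappa-1)^2/4$ suffices, and that this is sharp over that class. See McRae & Zhang (2026) for recent extensions. The threshold $3$ appears in this literature as well (Zhang et al., 2019). The expectile loss has condition number at most $\kappa$, though it is not twice differentiable. Theorem 1 shows that it shares the threshold $3$, while the exponent falls from $2$ to exactly $1/3$.

Zhu et al. (2017) analyze expectile factorization at a single level from a spectral initialization. Braun et al. (2022) describe slow transfer under squared error when a task is reversed. Theorem 2 excludes spurious valleys in the spirit of Venturi et al. (2019). Its tools are Prékopa's theorem and Ball's extension of a theorem of Busemann.

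**Limitations.** The positive results assume noiseless tasks and linear readouts. Theorem 2 supplies paths, but does not exclude flat regions or prove that gradient descent converges. The wide traps use specially placed levels, and their constant is far from optimized. We do not show that random initialization reaches a trap. Theorem 4 uses an exact tie between $A$ and $B$ in phase one, and its condition on the grid fails for the source paper's nine levels. We leave open whether evenly spaced grids have any shallow traps below width 12.

**Predictions for neuroscience.** If the model carries over, strongly polarized asymmetries could sustain an unsigned code for outcomes that were once risky, even after those outcomes become predictable. A log-concave spread of asymmetries should resist this.

**Predictions for deep RL.** Prasad (2026) reports distributional agents predicting risk at states whose return is deterministic. Our examples give one way for such errors to persist, and Theorem 2 gives a reason to sample levels uniformly. Whether this mechanism operates in deep agents remains to be tested.

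# APPENDIX

## A A LOCAL TEST FOR TRAPS

Call a representation *regular* if $1,h_1,\dots,h_k,r$ are linearly independent functions of the state. Each level $\tau$ then has a unique optimal readout $(c,b)$, with residual $\rho$ and loss $L>0$. By strong convexity, the optimal readout for $h+ar$ is continuous in $a$.

Let $w^+$ and $w^-$ both equal $\tau$ where $\rho>0$, and $1-\tau$ where $\rho<0$. Where $\rho=0$, let $w^+$ be the larger of these two numbers and $w^-$ the smaller. Define positive definite quadratic forms
$$Q^\pm(a)=\max_{(d,d_0)\ne0}\frac{(a\cdot d)^2}{\mathbb E[w^\pm(d\cdot h+d_0)^2]}.$$

**Lemma 1.** *For a regular representation and all sufficiently small $a$,*
$$\frac{L}{(1+a\cdot c)^2+LQ^-(a)}\le L_\tau(a)\le\frac{L}{(1+a\cdot c)^2+LQ^+(a)}.$$

*Proof.* Put $f=d\cdot h+d_0$. Optimality gives $\mathbb E[w^\pm\rho f]=0$, so for small $(d,d_0)$,
$$L+\mathbb E[w^-f^2]\le\mathbb E\,\ell_\tau(\rho-f)\le L+\mathbb E[w^+f^2].$$
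Apply the readout $(c+d,b+d_0)/(1+a\cdot c+a\cdot d)$ to $h+ar$. Its residual is $(\rho-f)/(1+a\cdot c+a\cdot d)$. By continuity, the optimal readout for small $a$ has this form with small $(d,d_0)$. By Cauchy–Schwarz,
$$(1+a\cdot c+a\cdot d)^2\le\Big(\frac{(1+a\cdot c)^2}{L}+Q^\pm(a)\Big)\big(L+\mathbb E[w^\pm f^2]\big),$$
with equality for some $(d,d_0)=O(|a|)$. Both bounds follow from the positive homogeneity of $\ell_\tau$. ∎

Index these quantities by the head, and set
$$D^\pm(a)=\sum_iL_i\big[3(a\cdot c_i)^2-L_iQ_i^\pm(a)\big].$$
Expanding Lemma 1 gives, up to errors $O(|a|^3)$,
$$D^-(a)\le F(a)-F(0)+2a\cdot\sum_iL_ic_i\le D^+(a).\tag{2}$$

**Lemma 2.** *(a) At a trap, the readouts are optimal, the representation is regular, $\sum_iL_ic_i=0$, and $D^+\ge0$.*

*(b) If $N_x=k+1$, a regular representation with optimal readouts is a trap whenever $\sum_iL_ic_i=0$ and $D^-$ is positive definite.*

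*Proof.* (a) The loss is convex in the readouts, so they are optimal. Hence $r\notin\operatorname{span}(1,h)$, and every $L_i>0$.

Suppose $a^\top W_1=0$ for a unit vector $a$. Adding $ta$ to $c_1$ preserves all predictions, so for small $t$ the new point is also a local minimum. The function $\ell'_{\tau_i}(\rho_i)$ is orthogonal to $1$ and $h$, and its inner product with $r$ is $2L_i$. The derivative of $\mathcal L$ at the new point, in the direction $a\beta^\top$ of $W_1$, is therefore
$$-2\sum_iL_i\,a\cdot c_i-2tL_1 .$$
This cannot vanish for all small $t$. So the representation is regular. Continuity of the optimal readouts makes $0$ a local minimum of $F$, and (2) gives the rest.

(b) The rows of $W_1$ together with $\beta$ form a basis. Every nearby matrix thus equals $T(W_1+a\beta^\top)$ with $T$ invertible and $a$ small. Its loss is at least $F(a)$, and $F(a)\ge F(0)$ by (2). ∎

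## B UPPER BOUNDS: PROOF OF THEOREM 1(a)

Suppose there is a trap. An invertible change of hidden coordinates preserves traps, so assume $\mathbb E[hh^\top]=I$. Then $Q_i^+(a)\ge|a|^2/\bar\tau_i$, and Lemma 2 gives
$$\sum_iL_i\big[3(a\cdot c_i)^2-L_i/\bar\tau_i\big]\ge0\qquad\text{for all unit vectors }a.\tag{3}$$
Let $c_*$ and $\rho_*$ be the least-squares slope and residual of $r$ on $(1,h)$. Because $\sum_iL_ic_i=0$,
$$\sum_iL_i(a\cdot c_i)^2\le\sum_iL_i\big(a\cdot(c_i-c_*)\big)^2.\tag{4}$$

### B.1 The case $k\ge M$

The $c_i$ are linearly dependent, so some unit vector is orthogonal to all of them. This contradicts (3).

### B.2 The case $k\ge3\lceil\kappa^{1/3}\rceil$

Compare two levels with odds $1+\mu$ and $1+\mu'$, where $\mu\ge0$ and $\mu'>0$. Let their optimal slopes be $c,c'$ and their residuals $\rho,\rho'$. Both $\rho+\mu\rho_+$ and $\rho'+\mu'\rho'_+$ are orthogonal to $\operatorname{span}(1,h)$, which contains $\rho-\rho'$. Therefore
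$$\mathbb E(\rho-\rho')^2=\mathbb E\big[(\mu'\rho'_+-\mu\rho_+)(\rho-\rho')\big].$$
The integrand on the right is nonpositive unless $\rho,\rho'>0$. In that case it equals
$$\frac{(\mu'\rho'-\mu\rho)(\mu'\rho-\mu'\rho')}{\mu'}\le\frac{(\mu'-\mu)^2\rho^2}{4\mu'} .$$
Hence
$$|c-c'|^2\le\mathbb E(\rho-\rho')^2\le\frac{(\mu'-\mu)^2}{4\mu'}\,\mathbb E\rho_+^2.\tag{5}$$

Put $n=\lceil\kappa^{1/3}\rceil$. As *anchors*, take the levels with odds $1+nj^2$ for $1\le j\le n$, together with their mirror images. Anchors need not be heads of the network.

Every $\mu\in[0,\kappa-1]$ lies in $[nj(j-1),nj(j+1)]$ for some $1\le j\le n$. Taking $\mu'=nj^2$ makes the coefficient in (5) at most $n/4$. Levels below $1/2$ are treated in the same way, with $r$ replaced by $-r$. So every head has an anchor slope $c'$ satisfying
$$|c_i-c'|^2\le\frac{nL_i}{4\bar\tau_i}.$$

The orthogonal complement of the $2n$ anchor slopes has dimension at least $n$. For a uniformly random unit vector $a$ in it, the mean of $(a\cdot c_i)^2=(a\cdot(c_i-c'))^2$ is at most $L_i/(4\bar\tau_i)$. The left side of (3) then has negative mean, a contradiction.

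### B.3 The case $\kappa\le3$

The argument is a form of Wielandt's inequality. Fix a head, so that $|\theta|\le1/2$. Write $w^+=(1+\theta\sigma)/2$, where $\sigma$ takes values $\pm1$ and $\sigma\rho\ge0$. Put
$$\Delta=\rho_*-\rho\in\operatorname{span}(1,h),\qquad s=\mathbb E[w^+\Delta^2].$$
We have $\mathbb E[w^+\rho\Delta]=0$, $\mathbb E[\rho_*\Delta]=0$, and $w^+\sigma=(\sigma+\theta)/2$. It follows that
$$s=\mathbb E[w^+\rho_*\Delta]=\theta\,\mathbb E[w^+\sigma\rho_*\Delta],\qquad\mathbb E[w^+\rho_*^2]=L+s.$$
Cauchy–Schwarz gives $s\le\theta^2(L+s)$, and so $s\le L/3$.

If $s=L/3$, then $\Delta=\gamma\sigma\rho_*$ with $|\gamma|=1/2$. Since $\rho=(1-\gamma\sigma)\rho_*$, we get $\sigma\rho_*\ge0$. Thus $\Delta$ is nonzero and of one sign, so $\mathbb E[w^+\Delta]\ne0$. In every case, therefore,
$$\min_{t\in\mathbb R}\mathbb E[w^+(\Delta-t)^2]<L/3.$$
The slope of $\Delta$ is $c-c_*$. Hence $3(a\cdot(c-c_*))^2<LQ^+(a)$ for $a\ne0$. Together with (4), this gives $D^+(a)<0$, contradicting Lemma 2. ∎

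## C CONSTRUCTION OF TRAPS

### C.1 Three states: Eq. (1) and Theorem 1(b)

List functions by their values at $(A,B,C)$, so that $h=(1,1,0)$ and $r=(1,-1,0)$. The residuals available from $h+ar$ are the vectors $v$ with $\sum_z\phi_zv_z=1$, where
$$\phi=\Big(\frac{1-a}2,\,-\frac{1+a}2,\,a\Big).$$
Let $w_\tau(t)$ equal $\tau$ for $t\ge0$ and $1-\tau$ otherwise. An optimal $v_z$ has the sign of $\phi_z$, so Cauchy–Schwarz gives
$$\frac1{L_\tau(a)}=\sum_z\frac{\phi_z^2}{\Pr(z)\,w_\tau(\phi_z)}.$$
For $|a|<1$ this becomes
$$L_\tau(a)=\frac{q(1-\theta^2)}{1+2\theta a+a^2\big[1+4q\,w_\tau(-a)/(1-2q)\big]}.$$
Expand in $a$ and average over mirror levels, using $w_\tau+w_{1-\tau}=1$. This yields (1), with a remainder uniform in $\tau$.

Since $N_x=2$, every nearby hidden unit is proportional to some $h+ar$, up to a constant. A positive sum in (1) therefore gives a trap. For the levels $\{1-\tau,\tau\}$ with $\tau>3/4$, we have $4\theta^2>1$, so the sum is positive for small $q$. ∎

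For a $\mathrm{Beta}(\alpha,\alpha)$ density, the sum becomes an integral against a weight proportional to $(1-\theta^2)^\alpha$. Under this weight, $4\theta^2$ has mean $4/(2\alpha+3)$, which exceeds $1$ when $\alpha<1/2$. This proves the remark in Sec. 4.

### C.2 Arbitrary width: Theorem 1(c)

**The task.** Let $\eta=10^{-4}$, $\Lambda=k^3/\eta^3$, and $s_j=j/k$. The states are as follows.

| State | $h\in\mathbb R^k$ | $r$ | Mass |
|---|---|---|---|
| $A$, $B$ | $(1,\dots,1)$ | $+1$, $-1$ | $1800/\Lambda$ each |
| $U$ | $(e^{s_j})_j$ | $0$ | $1$ |
| $V$ | $-(e^{-s_j})_j$ | $0$ | $1/\Lambda$ |
| $j=1,\dots,k$ | $j$th unit vector | $0$ | $\eta/k^2$ each |
| $C$ | $0$ | $0$ | $N$ |

Probabilities are proportional to masses, and $x$ is obtained by centering and whitening $(h,r)$. The representation $h$ is regular, and the biases absorb its centering. We compute with unnormalized masses, which multiplies $D^-$ by a positive constant. We first set the biases to zero, and at the end we take $N$ large.

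**Bounds on an optimistic head.** Consider a level with odds $\lambda=\omega\Lambda$, where $\omega\in[1/2,100]$. For a slope $y$, put
$$S=\sum_jy_j,\qquad X=\sum_je^{s_j}y_j,\qquad Y=\sum_je^{-s_j}y_j.$$
With $g(t)=\lambda t_+^2+t_-^2$, the head's loss is $J/(1+\lambda)$, where
$$J=\frac{1800}\Lambda\big[g(1-S)+g(-1-S)\big]+g(-X)+\frac{g(Y)}\Lambda+\frac\eta{k^2}\sum_jg(-y_j).$$
Testing the first unit vector gives $\min J\le e^2+1+\omega\le18\omega$. From now on, $y$ is the unique minimizer. The terms for $A$ and for the states $j$ give
$$S\ge0.9,\qquad\sum_j(y_j)_-^2\le\frac{18\eta^2}k,\qquad\sum_j(y_j)_-\le5\eta.\tag{6}$$
It follows that $X\ge0.89$ and $Y\ge0.33$.

Define $s_*$ by $e^{2s_*}=\omega Y/X$, and put $G=\frac{900}\Lambda[g'(1-S)+g'(-1-S)]$. Stationarity in $y_j$ reads
$$\frac\eta{k^2}\big[(y_j)_+-\lambda(y_j)_-\big]=G-2\sqrt{\omega XY}\,\cosh(s_j-s_*).\tag{7}$$
If $S\ge1$, then $G<0$ and (7) makes every $y_j$ negative, which is impossible. So $S<1$. By (6), $\sum_j(y_j)_+\le1+5\eta$, and hence $X\le2.72$ and $Y\le1.001$.

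**One head for each direction.** These bounds give $s_*<0$ at $\omega=1/2$, and $s_*>1$ at $\omega=100$. The minimizer is continuous in $\omega$, so for each $i\le k$ we can choose $\omega_i$ with $s_*=s_i$. These values are distinct. Our grid consists of the $k$ levels with odds $\omega_i\Lambda$, their mirror images, and $1/2$. Thus $\kappa\le100\Lambda=10^{14}k^3$.

For head $i$, the right side of (7) is largest at $j=i$. Some coordinate of $y$ is positive, so $y_i>0$, and this largest value is at most $2\eta/k^2$. For $j\ne i$, the right side is smaller by at least
$$\sqrt{\omega XY}/k^2\ge0.3/k^2 .$$
Therefore $y_j<0$ for all $j\ne i$, and $y_i\ge0.9$. All residuals outside $C$ are nonzero. They are positive at $A$ and at the states $j\ne i$.

**Curvature.** These positive residuals give
$$(1+\lambda)\,\mathbb E[w^-(d\cdot h)^2]\ge1800\,\omega\Big(\sum_jd_j\Big)^2+\frac{\omega k}{\eta^2}\sum_{j\ne i}d_j^2.$$
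Write $a\cdot d=a_i\sum_jd_j+\sum_{j\ne i}(a_j-a_i)d_j$. Let $Q_i$ denote $Q_i^-$ with the maximum restricted to $d_0=0$. Cauchy–Schwarz and $J\le18\omega$ give
$$L_iQ_i(a)\le0.01a_i^2+\frac{18\eta^2}k\sum_j(a_j-a_i)^2\le0.02a_i^2+\frac{36\eta^2}k|a|^2.$$
By (6) and the inequality $(u+v)^2\ge u^2/2-v^2$,
$$3(a\cdot y)^2\ge1.2a_i^2-\frac{54\eta^2}k|a|^2.$$
Since $\omega Y^2\le J\le18\omega$, we also have $0.1/\Lambda\le L_i\le18/\Lambda$. So head $i$ contributes at least
$$\frac1\Lambda\Big(0.1a_i^2-\frac{1620\eta^2}k|a|^2\Big)$$
to $D^-(a)$. Exchanging $A$ and $B$ shows that its mirror head has the opposite slope, the same loss, and the same contribution.

The mean head predicts $0$ and has loss $1800/\Lambda$. The states $j$ give $Q(a)\le2k^2|a|^2/\eta$ for this head. Its contribution is therefore at least $-2\cdot1800^2\eta^2|a|^2/(k\Lambda)\ge-0.065|a|^2/\Lambda$. Summing over all heads,
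$$D^-(a)\ge\big(0.2-3240\eta^2-0.065\big)\frac{|a|^2}\Lambda\ge\frac{0.1|a|^2}\Lambda.\tag{8}$$

**Restoring the biases.** Keep the levels fixed and let $N\to\infty$. State $C$ penalizes a bias $b$ by at least $N\min(\tau,1-\tau)b^2$. The optimal biases therefore tend to zero, and the optimal slopes and losses tend to those above.

Outside $C$, the weights $w^-$ eventually equal their limiting values. The weighted mass of $C$ diverges, so $Q_i^-$ converges to its version with $d_0=0$. By (8), $D^-$ is positive definite for large finite $N$.

For every $N$, the symmetry between $A$ and $B$ gives $\sum_iL_ic_i=0$ and makes the mean head identically zero. Lemma 2(b) completes the proof. ∎

## D LOG-CONCAVE LEVELS AND EVEN GRIDS

### D.1 Proof of Theorem 2

We use two published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Ball (1988)**, in the form without evenness given by Brazitikos et al. (2014, Sec. 2.5). Let $G:\mathbb R^n\to[0,\infty)$ be log-concave, with $G(0)>0$ and $0<\int G<\infty$, and let $p\ge1$. Then $\phi\mapsto\big(\int_0^\infty t^{p-1}G(t\phi)\,dt\big)^{-1/p}$ is convex.

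The hypotheses make the representation regular. Let $\mathcal V=\operatorname{span}(1,h,r)$. For a nonzero linear functional $\phi$ on $\mathcal V$, put
$$R(\phi,\tau)=\min\{\mathbb E\,\ell_\tau(v):v\in\mathcal V,\ \phi(v)=1\}.$$
Define $\phi_a$ by $\phi_a(1)=0$, $\phi_a(r)=1$, and $\phi_a(h_j)=-a_j$. Its kernel is $\operatorname{span}(1,h+ar)$, so $L_\tau(a)=R(\phi_a,\tau)$.

The loss $\ell_\tau$ is affine in $\tau$. Hence the set
$$K=\big\{(\phi,\tau)\in\mathcal V^*\times(0,1):\ p\,\phi(v)-\mathbb E\,\ell_\tau(v)\le p-1\ \text{ for all }v\in\mathcal V\big\}$$
is an intersection of half-spaces, and so is convex. It is also bounded and has nonempty interior.

The inequality $pt-Rt^p\le p-1$ holds for all $t>0$ exactly when $R\ge1$. Also $R(t\phi,\tau)=t^{-p}R(\phi,\tau)$. Thus, for $t>0$ and $\phi\ne0$,
$$(t\phi,\tau)\in K\iff t^p\le R(\phi,\tau).$$

By Prékopa's theorem, $G(\phi)=\int\mathbf 1_K(\phi,\tau)\,\nu(\tau)\,d\tau$ is log-concave. It has bounded support and positive integral, and $G(0)=1$. By Fubini's theorem,
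$$p\int_0^\infty t^{p-1}G(t\phi_a)\,dt=\int_0^1R(\phi_a,\tau)\,\nu(\tau)\,d\tau=F_\nu(a).$$
Since $a\mapsto\phi_a$ is affine, Ball's theorem shows that $F_\nu^{-1/p}$ is convex.

A convex function on a line is nondecreasing along at least one of the two rays from any point. Finally, the readout $c=a/|a|^2$, $b=0$ has residual $-a\cdot h/|a|^2$. So $F_\nu(a)\to0$ as $|a|\to\infty$. ∎

### D.2 Proof of Theorem 3(a)

The rank-deficient case was handled in Sec. 4. For fixed $a$, the function $\tau\mapsto L_\tau(a)$ is a minimum of affine functions, so it is concave. It vanishes at $0$ and $1$, because the bias is free. We claim that
$$M\int_0^1L_\tau(a)\,d\tau\le F(a)\le(M+1)\int_0^1L_\tau(a)\,d\tau.$$
The right inequality is the trapezoid rule for a concave function.

For the left inequality, let $m_i=(i-\tfrac12)/M$. Then $\tau_i=(Mm_i+\tfrac12)/(M+1)$, so
$$L_{\tau_i}\ge\frac{ML_{m_i}+L_{1/2}}{M+1}.$$
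By the midpoint rule, both $L_{1/2}$ and the average of the $L_{m_i}$ are at least the integral. This proves the claim. Now follow the ray given by Theorem 2 for uniform $\nu$. ∎

### D.3 Proof of Theorem 3(b)

Suppose there is a trap. Sum (3) and (4) over an orthonormal basis. By Pythagoras' theorem, $|c_i-c_*|^2\le\mathbb E\rho_i^2-\mathbb E\rho_*^2$. Also $L_i\le\mathbb E\rho_*^2$ and $\bar\tau_i\le1$. Hence
$$(k+3)\sum_iL_i^2\le3\sum_iL_i\,\mathbb E\rho_i^2.\tag{9}$$

Put $P_i=\mathbb E(\rho_i)_+^2$ and $N_i=\mathbb E(\rho_i)_-^2$. Set $L_0=L_{M+1}=0$ and $d_i=L_{i+1}-L_i$. Using the readout of head $i$ at the next level gives
$$d_i\le\frac{P_i-N_i}{M+1}=\frac{L_i-N_i}{i}.$$
So $N_i\le L_i-id_i$, and symmetrically $P_i\le L_i+(M+1-i)d_{i-1}$. Multiply by $L_i$ and sum, using $-2L_id_i=L_i^2-L_{i+1}^2+d_i^2$ and its mirror image. This gives
$$\sum_iL_i\,\mathbb E\rho_i^2\le3\sum_iL_i^2+\frac M2\sum_{i=0}^Md_i^2.\tag{10}$$

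The sequence $(L_i)$ is concave, so
$$\sum_{i=0}^Md_i^2=\sum_{i=1}^ML_i(d_{i-1}-d_i)\le(L_1+L_M)\max_iL_i.$$
Concavity also gives $M(L_1+L_M)\le2\sum_iL_i$ and $(M+1)\max_iL_i\le2\sum_iL_i$. Therefore
$$M\sum_{i=0}^Md_i^2\le\frac{4(\sum_iL_i)^2}{M+1}<4\sum_iL_i^2.$$
Substituting into (10) and then (9) yields $k+3<15$. ∎

## E TRANSFER: PROOF OF THEOREM 4

Let $h_0=(1,1,0)$ and $r_0=(1,-1,0)$. For all three networks, the optimal phase-one predictions are $\hat y_i=\delta+(\theta_i-\delta)h_0$. For cRL, take $M=1$ and $\theta_1=0$. Since $\delta\ne0$, the optimal product $W_2W_1$ has rank one.

Gradient flow conserves balance, and the loss is strongly convex in the product and the biases. So the weights approach the compact set $\mathcal M$ of balanced phase-one optima. Every point of $\mathcal M$ has
$$W_1=ow_1^\top,\qquad W_2=w_2o^\top,\qquad|o|=1,\qquad|w_1|=|w_2|.$$
The phase-two flow preserves this form, and $(w_1,w_2)$ follows the flow of a width-one network.

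Gradients are locally Lipschitz, so on bounded time intervals the flow depends continuously on its starting point. By compactness, it suffices to prove two facts about phase-two flows started in $\mathcal M$: for dRL the gap never exceeds $1/2$, and for the other two networks it tends to $2$.

### E.1 The dRL network

Let $F_\delta(a)$ be the phase-two loss of the feature $h_0+ar_0$ with optimal readouts. It is continuous in $(\delta,a)$. Conditional on $h_0$, the reward has the same law in both phases. The initial phase-two loss is therefore exactly
$$F_\delta(0)=q\sum_i(1-\theta_i^2).$$
The loss never increases. So all predictions stay bounded in absolute value by a constant $B_0$, independent of time and of $\delta\in[-1,1]$.

By (1), we can choose $0<a_0\le1/(8B_0)$ with $F_0(\pm a_0)>F_0(0)$. Choose $\delta_0\le1$ so that $F_\delta(\pm a_0)>F_\delta(0)$ whenever $|\delta|<\delta_0$.

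Modulo constants, the hidden unit can then never be a multiple of $h_0\pm a_0r_0$, the zero multiple included, because the loss would exceed its initial value. By continuity, it remains a nonzero multiple of $h_0+ar_0$ with $|a|<a_0$.

The mean head is thus $c(h_0+ar_0)+b$, where
$$|c|=\Big|\frac{\hat y(A)+\hat y(B)}2-\hat y(C)\Big|\le2B_0.$$
Its gap is $2ac\le4a_0B_0\le1/2$.

### E.2 The cRL and dRL-MSE networks

Here the biases decouple from the weights. With $\theta=(\theta_i)_i$ and $r=(1,-1,\delta)$, the two covariances have singular value decompositions
$$s_1u_1v_1^\top=(\theta-\delta\mathbf 1)\,\mathbb E[h_0x]^\top,\qquad s_2u_2v_2^\top=\mathbf 1\,\mathbb E[rx]^\top,$$
where each unit vector points along the corresponding factor on the right.

The product $u_1\cdot u_2$ has the sign of $\sum_i(\theta_i-\delta)=-M\delta$. The product $v_1\cdot v_2$ has the sign of $\operatorname{Cov}(h_0,r)=-2q(1-2q)\delta$. The flow starts at $(w_2,w_1)=\pm\sqrt{s_1}\,(u_1,v_1)$, so
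$$\gamma=u_2\cdot w_2+v_2\cdot w_1$$
is initially nonzero. The flow equations are
$$\dot w_2=s_2(v_2\cdot w_1)u_2-|w_1|^2w_2,\qquad\dot w_1=s_2(u_2\cdot w_2)v_2-|w_2|^2w_1.$$
With balance, they give $\dot\gamma=(s_2-|w_1|^2)\gamma$. So $\gamma$ never vanishes, and $|\gamma|$ grows whenever the weights are near the origin. The flow therefore cannot converge to the origin.

The only other balanced stationary points are the two global minima $\pm\sqrt{s_2}\,(u_2,v_2)$. A bounded gradient flow with finitely many possible limit points converges to one of them. Hence the flow converges to a global minimum, and the gap tends to $2$. ∎
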